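# The best ratio of risks for normal means with unequal unknown variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $p$ normal means when each has its own unknown variance, estimated independently with $n$ degrees of freedom. In the loss, each squared error is divided by its variance. At each parameter value, let $\rho^*$ be the smallest ratio of the risk of an estimator to that of the maximum likelihood estimator $X$, among all estimators equivariant under relabelling of the coordinates and under separate changes of their units. We prove that, as $p\to\infty$, a single estimator can have a ratio at most $\rho^*+o(1)$ uniformly on the whole parameter space if and only if $n=o(p^2)$. That estimator can be chosen to dominate $X$ for every $p\ge3$. For fixed $n\ge1$, the smallest possible uniform excess over $\rho^*$ is $p^{-n/(n+4)}$, up to a power of $\log p$, and we give the limit of the ratio explicitly.

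## 1. Introduction

Stein [18] and James and Stein [15] showed that the maximum likelihood estimator $X$ of the mean of $N_p(\theta,\sigma^2I_p)$ can be improved when $p\ge3$. Casella and Hwang [5] measured the improvement in high dimension. If $\|\theta\|^2/(p\sigma^2)\to c$, the ratio of the risk of the James–Stein estimator to that of $X$ tends to $c/(1+c)$.

Benmansour and Hamdaoui [1] treated an unknown $\sigma^2$, estimated with $n$ degrees of freedom. For the James–Stein estimator they obtained the limits
$$\frac{\frac2{n+2}+c}{1+c}\quad(n\text{ fixed}),\qquad \frac c{1+c}\quad(n,p\to\infty).$$

These limits describe one estimator. We ask for the best ratio that can be reached in the same two regimes. We do so in the setting natural for combining unrelated problems, where every coordinate has its own unknown variance. The observations are the independent variables
$$X_i\sim N(\theta_i,\sigma_i^2),\qquad S_i^2\sim\sigma_i^2\chi_n^2,\qquad i=1,\dots,p,$$
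which summarize $p$ normal samples of size $n+1$. The risk is
$$R(\delta)=E\sum_{i=1}^p\frac{(\delta_i-\theta_i)^2}{\sigma_i^2}.$$
The estimator $X$ is minimax with constant risk $p$, so the ratio of risks is $R(\delta)/p$.

We call $\delta$ *equivariant* if it commutes with permutations of the coordinates and with the changes of unit $(X_i,S_i)\mapsto(a_iX_i,a_iS_i)$, $a_i>0$. Its risk then depends only on the numbers $\lambda_i=\theta_i/\sigma_i$. Put
$$\rho^*(\lambda)=\inf\{R(\delta)/p:\ \delta\text{ equivariant}\}.$$
The infimum is taken separately at each $\lambda$, so it allows estimators designed for the true parameter. We prove three results.

**A. Existence of an asymptotically best estimator.** Let $n=n_p$ be any sequence. Estimators with $R(\delta)/p\le\rho^*(\lambda)+o(1)$, uniformly over all $(\theta,\sigma)$, exist if and only if $n=o(p^2)$. They can be chosen equivariant, with $R(\delta)<p$ everywhere for every $p\ge3$.

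**B. The rate for fixed $n$.** There are constants $c_n,C_n>0$ such that, for all large $p$,
$$c_n\,p^{-\frac n{n+4}}\le\inf_\delta\sup_{\theta,\sigma}\Big\{\frac{R(\delta)}p-\rho^*(\lambda)\Big\}\le C_n\,p^{-\frac n{n+4}}(\log p)^{2n+28}.$$
The infimum is over all estimators. The upper bound is attained by an equivariant estimator that dominates $X$.

**C. The limit for fixed $n$.** If the empirical distribution of the $\lambda_i$ converges vaguely to $G$, the ratio of risks of this estimator tends to $1-J(G)$, where
$$J(G)=n\int\frac{f'(t)^2}{(n+1)f(t)+tf'(t)}\,dt\tag{1}$$
and $f$ is the $G$-mixture of the noncentral Student densities with $n$ degrees of freedom. If $p^{-1}\sum\lambda_i^2\to c$, this limit is at most $c/(1+c)$, even for $n=1$.

Berger and Bock [2] constructed minimax shrinkage estimators in this model, for a different weighting of the squared errors. Comparison with a rule that knows the unordered parameters goes back to Robbins [17] and Hannan and Robbins [12]. For a known common variance it was developed by Brown and Greenshtein [4], Jiang and Zhang [16] and Greenshtein and Ritov [8], under restrictions on the size of the means. For known unequal variances, Weinstein, Ma, Brown and Zhang [20] combine minimaxity with asymptotic optimality among rules that are linear for each value of the variance.

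For unknown unequal variances, Gu and Koenker [9] and Ho [14] estimate the joint distribution of the pairs $(\theta_i,\sigma_i)$. Ho obtains nearly parametric regret under conditions on that distribution. That benchmark uses a common unit of measurement and differs from $\rho^*$.

We know of no earlier result in this model that combines domination of $X$ with a nonparametric oracle inequality, or that finds the order of the regret without restrictions on the parameters. Result A also shows that such uniformity is a feature of *unknown* variances: it is lost when they are estimated too precisely.

Section 2 contains preliminary lemmas. Section 3 determines $\rho^*$ up to a small error. Section 4 proves B. Section 5 proves A and C.

## 2. Preliminary

The letters $C$ and $c_0$ denote positive constants that may change from line to line. They are absolute, except in Section 4, where they may depend on $n$. Put
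$$Z_i=\frac{X_i-\theta_i}{\sigma_i},\quad U_i=\frac{S_i^2}{n\sigma_i^2},\quad V_i=-Z_i\sqrt{U_i},\quad T_i=\frac{\sqrt nX_i}{S_i}=\frac{\lambda_i+Z_i}{\sqrt{U_i}}.$$
We will use the standard bounds $Ee^{U_i/4}\le\sqrt2$ and $P(U_i\le x)\le(ex)^{n/2}$.

Every estimator can be written $\delta_i=X_i+S_i\gamma_i/\sqrt n$. Its loss is $\sum(Z_i+\sqrt{U_i}\gamma_i)^2$, so that
$$p-R(\delta)=E\sum_i\ell_i(\gamma_i),\qquad \ell_i(\gamma)=2V_i\gamma-U_i\gamma^2.$$
We call $\sum\ell_i(\gamma_i)$ the *realized saving*. The estimator is equivariant exactly when $\gamma$ is a function of $(T_1,\dots,T_p)$ that commutes with permutations.

Consider one coordinate and drop the index. Write $s_\lambda(g)=E_\lambda\ell(g(T))$. Let $\lambda$ have law $G$, independently of $(Z,U)$, and define
$$m=E[U\mid T],\qquad b=E[V\mid T],\qquad g_G=b/m,\qquad J(G)=E[b^2/m].$$
Completing the square gives
$$\int s_\lambda(g)\,dG=J(G)-E\big[U(g(T)-g_G(T))^2\big].\tag{2}$$
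We extend $J$ to finite measures by homogeneity.

Let $G_\lambda$ be the empirical distribution of $\lambda_1,\dots,\lambda_p$. Every rule $\gamma_i=g(T_i)$ is equivariant, so
$$\rho^*(\lambda)\le1-J(G_\lambda).\tag{3}$$

Define polar coordinates $(r,Y)$ by $\lambda+Z=r\tanh Y$ and $\sqrt{nU}=r\operatorname{sech}Y$. Then $T=\sqrt n\sinh Y$. Given $\lambda$, the density of $(r,Y)$ is, up to a factor depending only on $n$,
$$(r\operatorname{sech}y)^ne^{-W/2},\qquad W=Z^2+nU=r^2-2\lambda r\tanh y+\lambda^2.\tag{4}$$

**Lemma 2.1.**

a) $E[nU-TV\mid\lambda,T]=n+1$.

b) If $g$ is locally Lipschitz, and $g$ and $(1+|t|)g'$ are bounded, then $s_\lambda(g)=E_\lambda\psi_g(T)$, where
$$\psi_g(t)=-g(t)^2-2\Big(1-\frac{tg(t)}n\Big)g'(t).$$

c) The density of $T$ given $\lambda$ satisfies $f_\lambda(t)\le\min(1,\sqrt n/|t|)$.

d) $J(G)$ is given by (1).

**Proof.** a) We have $nU-TV=r(r-\lambda\tanh Y)$. Integrate by parts in $r$ against (4).

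b) Stein's identity [19] gives $E[Vg(T)]=-Eg'(T)$. The chi-square identity [6] gives $E[Ug(T)^2]=E[g^2-(2/n)Tgg']$.

c) Conditioning on $U$ gives $f_\lambda\le E\sqrt U/\sqrt{2\pi}\le1$. By Stirling's inequality, the density of $\frac12\log U$ is at most $\sqrt{n/\pi}$. Conditioning on $Z$, the same bound holds for the density of $\log|T|$.

d) The first identity in b) gives $bf=f'$. Then a) gives $nmf=(n+1)f+tf'$. $\square$

Formula (1) is the analogue of Brown's identity [3], in which the saving for a known variance is the Fisher information of $f$.

For $B\ge1$, $0<\eta\le1/6$ and $K\ge6$, put
$$H=\{t:\ |t|\le K\sqrt n,\ m(t)\ge\eta,\ b(t)^2\le Bm(t)\},\qquad \omega=B(6\eta)^{n/2}+e^{-B/8}+K^{-1/4}.$$
Note that $g_G^2\le B/\eta$ on $H$.

**Lemma 2.2.** Let $\xi$ be a random element such that $(\lambda,\xi)$ is independent of $(Z,U)$. Put $\tilde m=E[U\mid T,\xi]$ and $\tilde b=E[V\mid T,\xi]$. Then
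$$P(\tilde m<\eta)\le2(6\eta)^{n/2},\qquad E\Big[\frac{\tilde b^2}{\tilde m};\,|T|>K\sqrt n\Big]\le CK^{-1/4},$$
$$E\Big[\frac{\tilde b^2}{\tilde m};\,T\notin H\text{ or }\tilde m<\eta\Big]\le C\omega.$$

**Proof.** On $\{\tilde m<\eta\}$, Markov's inequality gives $P(U\le2\eta\mid T,\xi)\ge1/2$. This proves the first bound.

By Cauchy–Schwarz, $\tilde b^2/\tilde m\le E[Z^2\mid T,\xi]$. The event $\{\tilde m<1/K\}$ therefore contributes at most $CK^{-1/4}$ to the second expectation. By Lemma 2.1 a), $T\tilde b=n\tilde m-n-1$. The rest of that expectation is thus at most $E(nU-n-1)^2/(nK)\le3/K$.

For every event $A$ we have $E[Z^2;A]\le BP(A)+Ce^{-B/4}$. Apply this to $\{m<\eta\}$, $\{\tilde m<\eta\}$ and $\{b^2>Bm\}$. The last event implies $E[Z^2\mid T]>B$, so its probability is at most $Ce^{-B/4}$ by Jensen's inequality. The third bound follows. $\square$

The next lemma and its proof follow the work of Han and Niles-Weed [10] on permutation mixtures. Put
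$$\varphi(x)=x+x\log(1+1/x).$$
This function is increasing and $\varphi(x)/x$ is decreasing, so $\varphi$ is subadditive.

**Lemma 2.3.** Let $u_1,\dots,u_N$ be probability densities, and put $a=\sum_j\int u_j^2/\sum_ku_k$. Draw one observation from each density, independently, and list them in uniformly random order. If $\mathbb P$ is the law of the list and $\mathbb Q$ the product of its marginals, then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le N\varphi(a/N).$$

**Proof.** The matrix $A_{jk}=\int u_ju_k/\sum_lu_l$ is positive semidefinite and stochastic. Its eigenvalues $\mu_k$ lie in $[0,1]$ and sum to $a$. Expanding the square gives
$$\int(d\mathbb P/d\mathbb Q)^2d\mathbb Q=N^N\operatorname{per}(A)/N!.$$
Let $w$ be a circular complex Gaussian vector with covariance $A$. Wick's formula and the arithmetic–geometric mean inequality give
$$\operatorname{per}(A)=E\prod_j|w_j|^2\le N^{-N}E\|w\|^{2N}.$$
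For $0<s<1$, the integral is therefore at most
$$s^{-N}Ee^{s\|w\|^2}=s^{-N}\prod_k(1-s\mu_k)^{-1}\le s^{-N}(1-s)^{-a}.$$
By Jensen's inequality its logarithm bounds the divergence. Take $s=N/(N+a)$. $\square$

We now prepare the domination of $X$. For a set $I$ of three indices, put $Q_I=1+\sum_{j\in I}T_j^2$ and consider the James–Stein type rule
$$\gamma_i=-\frac n{n+2}\,\frac{T_i}{Q_I}\quad(i\in I),\qquad\gamma_i=0\quad(i\notin I).$$
Let $\delta^0$ be the average of these estimators over all $I$. It is equivariant.

**Lemma 2.4.**

a) For all $p\ge3$ and $n\ge1$, we have $R(\delta^0)<p$ everywhere.

b) Let $\delta^1$ be equivariant with $|\gamma_i|\le p$. Suppose that $\gamma=0$ unless at least three of the $|T_i|$ are at most $p^6$. Suppose also that, for every $\lambda$, the realized saving is negative with probability at most $p^{-80}$. If $p$ exceeds an absolute constant, then
$$\delta^*=(1-1/p)\,\delta^1+\delta^0/p$$
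satisfies $R(\delta^*)<p$ and $R(\delta^*)\le R(\delta^1)+1$ everywhere.

**Proof.** a) Put $\alpha=n/(n+2)$. For a given triple,
$$\sum\partial_i\gamma_i\le-\alpha/Q_I,\qquad T_i\,\partial_i(\gamma_i^2)\ge-2\gamma_i^2,\qquad\sum\gamma_i^2\le\alpha^2/Q_I.$$
Apply Lemma 2.1 b) to each coordinate, conditionally on the others. The expected saving is at least
$$\{2\alpha-(1+2/n)\alpha^2\}\,E[1/Q_I]=\alpha E[1/Q_I]>0.$$
Let $\mu$ be the third smallest of the $|\lambda_i|$. The event $\{|Z_i|\le1,\ U_i\ge1/2\}$ has probability at least $c_0$. For the three smallest $|\lambda_i|$ we thus have $E[1/Q_I]\ge c_0/(1+\mu^2)$. By convexity of the loss,
$$p-R(\delta^0)\ge c_0\,p^{-3}/(1+\mu^2).\tag{5}$$

b) If $|T_i|\le p^6$, then $|\lambda_i|\le|Z_i|+p^6\sqrt{U_i}$. Markov's inequality for the eighth moment gives
$$P(\gamma\ne0)\le Cp^{49}(1+\mu^2)^{-4}.$$
Taking the geometric mean with $p^{-80}$, the realized saving is negative with probability at most $Cp^{-31/2}(1+\mu^2)^{-2}$. Its $L^2$ norm is at most $Cp^3$. By Cauchy–Schwarz,
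$$R(\delta^1)-p\le Cp^{-19/4}/(1+\mu^2).$$
Both conclusions now follow from (5) and $R(\delta^*)\le(1-1/p)R(\delta^1)+R(\delta^0)/p$. $\square$

## 3. Bounds of the smallest ratio of the risks of an equivariant estimator

Inequality (3) is nearly an equality, whatever the value of $\lambda$.

**Theorem 3.1.** For all $p$, $n$ and $\lambda$, and all $B\ge1$, $0<\eta\le1/6$, $K\ge6$,
$$0\le1-J(G_\lambda)-\rho^*(\lambda)\le CB(6\eta)^{n/2}+\frac{CB^3}{\eta^2}\Big\{e^{-B/8}+K^{-1/4}+\varphi\Big(\frac{\sqrt n\log K}p\Big)\Big\}.\tag{6}$$
In particular, the difference tends to zero uniformly in $\lambda$ if $n=o(p^2)$. For fixed $n$ it is $O(p^{-n/(n+4)}(\log p)^8)$, uniformly in $\lambda$.

**Proof.** The risk of an equivariant estimator is unchanged when $\lambda$ is permuted at random. Call $\lambda_i$ *large* if $|\lambda_i|>K^2\sqrt n$, and *small* otherwise. Reveal the positions and values of the large entries, and work conditionally on them. The expected saving of any equivariant estimator is at most $\sum_iE[\tilde b_i^2/\tilde m_i]$, where $\tilde m_i$ and $\tilde b_i$ are the conditional means of $U_i$ and $V_i$ given all the $T_j$.

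For a large entry, $|T_i|\le K\sqrt n$ implies $|Z_i|+\sqrt{U_i}\ge K$. Hence
$$P(|T_i|\le K\sqrt n)\le C/K^2.\tag{7}$$
With Lemma 2.2, this shows that each large entry contributes at most $CK^{-1/4}$.

Let $N$ be the number of small entries. We may assume $N\ge1$. Define $m$, $b$ and $H$ from their empirical distribution, and put $g=(b/m)1_H$. At a small position, omitting the argument $T_i$,
$$\frac{\tilde b_i^2}{\tilde m_i}=(2\tilde b_ig-\tilde m_ig^2)+\frac{(\tilde b_i-\tilde m_ig)^2}{\tilde m_i}.\tag{8}$$
The expectations of the first terms sum to $\sum_{\rm small}s_{\lambda_i}(g)$. By (7), a large entry has $|s_{\lambda_i}(g)|\le CB/(\eta K)$. By (2), the sum is therefore at most $pJ(G_\lambda)+CpB/(\eta K)$.

Put $D_i=(\tilde b_i-b)^2+(\tilde m_i-m)^2$. The last term of (8) is bounded by:

- $2B\eta^{-2}D_i$, if $T_i\in H$ and $\tilde m_i\ge\eta$;
- $2\tilde b_i^2/\tilde m_i+2B$, if $T_i\in H$ and $\tilde m_i<\eta$;
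- $\tilde b_i^2/\tilde m_i$, if $T_i\notin H$.

By Lemma 2.2, its expectation is at most $2B\eta^{-2}ED_i+C\omega$.

It remains to bound $\sum ED_i$. We use the chain rule for relative entropy, an approach also taken in [11]. Let $\chi$ be a function of $(Z,U)$ with values in $[-1,1]$, and put $\chi_i=\chi(Z_i,U_i)$. Attach to the small positions conditionally independent signs $\varepsilon_i$ with conditional means $\chi_i$.

The pairs $(T_i,\varepsilon_i)$ form a list as in Lemma 2.3. A small entry has $P(|T_i|>K^3\sqrt n)\le C/K$. Splitting the integral that defines $a$ at this level, and using Lemma 2.1 c), we get
$$a\le2\int_{|t|\le K^3\sqrt n}\min(1,\sqrt n/|t|)\,dt+\frac{Cp}K\le C\Big(\sqrt n\log K+\frac pK\Big).$$
The chain rule, superadditivity of the divergence from a product measure, and Pinsker's inequality give
$$\frac12\sum_{\rm small}E\big(E[\chi_i\mid T_1,\dots,T_p]-E[\chi_i\mid T_i]\big)^2\le\mathrm{KL}(\mathbb P\|\mathbb Q)\le p\,\varphi(a/p).$$
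Apply this to $U/B$ and $V/B$, clipped to $[-1,1]$. The parts of $U$ and $V$ removed by clipping have second moments at most $Ce^{-B/8}$. Thus
$$\sum ED_i\le CB^2p\,\varphi(a/p)+Cpe^{-B/8}.$$
Since $\varphi$ is subadditive and $\varphi(1/K)\le CK^{-1/4}$, this proves (6).

If $n=o(p^2)$, take $\eta=B^{-4}$ and let $p$, then $K$, then $B$ tend to infinity. For fixed $n$, take $B=(\log p)^2$, $\eta=p^{-2/(n+4)}$ and $K=p^4$. $\square$

## 4. Bounds of the ratio of the risks when $n$ is fixed

In this section $n$ is fixed and $p$ is larger than a constant $p_0(n)$. Put
$$M=p^{1/(n+4)},\quad L=\lceil(\log p)^2\rceil,\quad h=L^{-2},\quad y_*=\lceil5\log p\rceil,\quad\Delta=M^4L^{n+14}.$$
Note that $pM^{-n}=M^4$, and that $e^{-L}$ is smaller than every negative power of $p$.

We regard functions of $t=\sqrt n\sinh y$ as functions of $y$, and write $D=d/dy$. Let $\mathcal G$ be the set of continuous functions $g$ such that:

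- $|g|\le M$;
- $g$ vanishes outside $[-y_*,y_*]$;
- $g$ is a polynomial in $y$ of degree at most $L$ on each cell $[jh,(j+1)h]$.

It is a closed ball in a normed space of dimension at most $L^4$.

Let $\hat g$ maximize over $\mathcal G$ the unbiased estimate of the saving,
$$\Psi(g)=\sum_i\psi_g(T_i).$$
Ties are broken lexicographically, so $\hat g$ is a symmetric function of the $T_i$. For known variances, selection by unbiased risk estimation is studied in [7, 21].

Define $\delta^1$ by
$$\gamma_i=\hat g(T_i)\,1\{\Psi(\hat g)\ge20\Delta\},$$
and put $\delta^*=(1-1/p)\delta^1+\delta^0/p$. For $3\le p\le p_0(n)$, put $\delta^*=\delta^0$.

**Theorem 4.1.** For every $n\ge1$ and $p\ge3$, the estimator $\delta^*$ is equivariant. For all $(\theta,\sigma)$ it satisfies $R(\delta^*)<p$ and
$$\rho^*(\lambda)\le\frac{R(\delta^*)}p\le\rho^*(\lambda)+C_n\,p^{-n/(n+4)}(\log p)^{2n+28}.$$

The proof uses three lemmas. Fix $\lambda$, take $G=G_\lambda$, and let $q$ be the density of $Y$. Write
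$$\|k\|^2=\sum_iE[U_ik(T_i)^2],\qquad\mathcal J=pJ(G)=\|g_G\|^2,$$
$$\Lambda(g)=\sum_i\ell_i(g(T_i)),\qquad\mathcal S(g)=E\Lambda(g)=E\Psi(g)=\mathcal J-\|g-g_G\|^2.$$
All the bounds below are uniform in $\lambda$.

**Lemma 4.2.** If $q(y)\ge e^{-L}$, then $q(y+\zeta)/q(y)\in[1/2,2]$ for real $|\zeta|\le h$. If moreover $m(y)\ge L^2/M^2$, the same holds for $m$, and $g_G$ extends holomorphically to the disc of centre $y$ and radius $4h$, where $|g_G|\le M/2$.

**Proof.** Let $E_y$ denote conditional expectation given $Y=y$. We have
$$(r\operatorname{sech}y)^2\le W,\qquad(r-\lambda\tanh y)^2\le W,\qquad|\lambda|r\operatorname{sech}^2y\le W.$$
The first two inequalities and (4) give $q(y)E_ye^{W/4}\le C$. Consequently
$$E_y\big[(1+W)e^{W/16};\,W>16L\big]\le Ce^{-L}.\tag{9}$$

For complex $|\zeta|\le4h$, put
$$d=\tanh(y+\zeta)-\tanh y,\qquad\kappa=\cosh y/\cosh(y+\zeta).$$
The addition formulas give $|d|\le2|\zeta|\operatorname{sech}^2y$ and $\kappa=1+O(h)$. Hence $|\lambda rd|\le8hW$ and $|rd|\le\sqrt W$. For real $\zeta$, (4) yields
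$$\frac{q(y+\zeta)}{q(y)}=\kappa^nE_ye^{\lambda rd},\qquad m(y+\zeta)=\kappa^2\,\frac{E_y[Ue^{\lambda rd}]}{E_ye^{\lambda rd}},$$
$$g_G(y+\zeta)=-\frac{E_y[\sqrt U(Z+rd)e^{\lambda rd}]}{\kappa\,E_y[Ue^{\lambda rd}]}.$$
These expectations are holomorphic in $\zeta$.

On $\{W\le16L\}$ we have $|\lambda rd|\le128/L$. With (9), this gives $E_ye^{\lambda rd}=1+o(1)$. When $m(y)\ge L^2/M^2$, it also gives $E_y[Ue^{\lambda rd}]=m(y)(1+o(1))$, and the numerator of $g_G$ is at most $C\sqrt{Lm(y)}$ in modulus. Thus
$$|g_G(y+\zeta)|\le C\sqrt{L/m(y)}\le CM/\sqrt L\le M/2.\qquad\square$$

**Lemma 4.3.** There is $g_0\in\mathcal G$ with $\|g_0-g_G\|^2\le\Delta$.

**Proof.** Call a node $jh\in(-y_*,y_*)$ *regular* if it satisfies both hypotheses of Lemma 4.2. At such a node, let $P_j$ be the Taylor polynomial of $g_G$ of degree $L-1$. Within distance $h$ of the node, Cauchy's estimates give $|P_j|\le M$ and $|P_j-g_G|\le M4^{-L}$.

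Let $e_j$ be the piecewise linear hat function at $jh$. Summing over the regular nodes, put
$$g_0=\sum e_jP_j,\qquad\beta=\sum e_j.$$
Then $g_0\in\mathcal G$, $0\le\beta\le1$ and $|g_0-\beta g_G|\le M4^{-L}$.

By Lemma 4.2, $\beta(y)=1$ whenever $|y|\le y_*-1$, $q(y)\ge2e^{-L}$ and $m(y)\ge2L^2/M^2$. The event $\{|Y|\le y_*,\ q(Y)<2e^{-L}\}$ has probability at most $4y_*e^{-L}$. Apply Lemma 2.2 with constant $\xi$, $B=L$, $\eta=2L^2/M^2$ and $K=p^4$. It gives
$$\|g_0-g_G\|^2\le2pM^216^{-L}+2pE[b^2/m;\,\beta(Y)<1]\le CL^{n+1}M^4\le\Delta.\qquad\square$$

**Lemma 4.4.** With probability at least $1-p^{-80}$, the inequality
$$|F(g)-F(\tilde g)-\mathcal S(g)+\mathcal S(\tilde g)|\le\tfrac1{16}\|g-\tilde g\|^2+\Delta\tag{10}$$
holds for all $g,\tilde g\in\mathcal G$, both for $F=\Psi$ and for $F=\Lambda$.

**Proof.** We use Markov's polynomial inequality and its $L^2$ version [13]. On an interval of length $h$, differentiation multiplies the supremum norm or the $L^2$ norm of a polynomial of degree $L$ by at most $CL^2/h=CL^4$.

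Put $k=g-\tilde g$. Since $|g'|$ and $|tg'|$ are at most $|Dg|$, we have
$$|\psi_g|\le CL^4M^2,\qquad|\psi_g-\psi_{\tilde g}|\le CM(L^4|k|+|Dk|).\tag{11}$$
On a cell where $q$ reaches $e^{-L}$, Lemma 4.2 gives $\int(Dk)^2q\le CL^8\int k^2q$. The other cells have total probability at most $2y_*e^{-L}$. Moreover,
$$k(T_i)^2\le M^2U_ik(T_i)^2+4M^2\,1\{U_i<M^{-2}\},$$
and $pP(U<M^{-2})\le CM^4$. It follows that
$$\sum_iE(\psi_g-\psi_{\tilde g})^2(T_i)\le CL^8M^4(\|k\|^2+M^4).\tag{12}$$

For $\Lambda$, multiply the $i$-th term by $1\{W_i\le L\}$. This changes nothing outside an event of probability $Cpe^{-L/4}$, and changes the expectations by $o(1)$. On $\{W_i\le L\}$,
$$|\ell_i(g(T_i))-\ell_i(\tilde g(T_i))|\le4M\sqrt{LU_i}\,|k(T_i)|\le8M^2L.$$
So the truncated terms are also bounded by $CL^4M^2$ and satisfy the bound (12).

Take a net of $\mathcal G$ of mesh $p^{-3}$ in the supremum norm, with at most $(3Mp^3)^{L^4}\le e^{L^5}$ points. Apply Bernstein's inequality to each pair of points, with failure probability $2e^{-3L^5}$. The deviation is at most
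$$C\sqrt{L^{13}M^4(\|k\|^2+M^4)}+CL^9M^2\le\tfrac1{32}\|k\|^2+CL^{13}M^4.$$
Moving a function to its nearest net point changes $\Psi$, $\mathcal S$, the truncated $\Lambda$ and the norm by $o(1)$. This proves (10). $\square$

**Proof of Theorem 4.1.** For $p\le p_0(n)$, use Lemma 2.4 a) and enlarge $C_n$. For larger $p$, work first on the event of Lemma 4.4.

Put $x=\|\hat g-g_G\|^2$. Since $\Psi(\hat g)\ge\Psi(g_0)$,
$$x-\Delta\le\mathcal S(g_0)-\mathcal S(\hat g)\le\tfrac18(x+\Delta)+\Delta.$$
Thus $x\le3\Delta$, $\|\hat g-g_0\|^2\le8\Delta$ and $\|\hat g\|^2\le2\mathcal J+6\Delta$. Applying (10) with $\tilde g=g_0$ and with $\tilde g=0$, we obtain
$$\Lambda(\hat g)\ge\Lambda(g_0)-5\Delta,\qquad|F(\hat g)-\mathcal J|\le\tfrac18\mathcal J+5\Delta\quad(F=\Psi,\Lambda).\tag{13}$$

If $\Psi(\hat g)\ge20\Delta$, then (13) gives $\mathcal J\ge13\Delta$, and hence $\Lambda(\hat g)>0$. So the realized saving of $\delta^1$ is nonnegative on this event. By (11), $\Psi(\hat g)\ge20\Delta$ always requires at least three of the $Y_i$ to lie in $[-y_*,y_*]$, and these have $|T_i|\le p^6$. Lemma 2.4 b) therefore applies, and $R(\delta^*)<p$.

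The exceptional event contributes at most $Cp^{3-40}$ to any expected saving considered here. If $\mathcal J<30\Delta$, it follows that
$$p-R(\delta^1)\ge-1\ge\mathcal J-31\Delta.$$
If $\mathcal J\ge30\Delta$, then (13) gives $\Psi(\hat g)\ge20\Delta$ outside the exceptional event, and
$$p-R(\delta^1)\ge\mathcal S(g_0)-5\Delta-1\ge\mathcal J-7\Delta.$$
In both cases $R(\delta^*)/p\le1-J(G_\lambda)+32\Delta/p$. Theorem 3.1 completes the proof. $\square$

The exponent cannot be improved, even by giving up equivariance and domination. The reason is that a large Student statistic may come either from a large mean or from an underestimated variance, and the two causes call for opposite decisions.

**Theorem 4.5.** For fixed $n\ge1$ and all large $p$, every estimator $\delta$ satisfies
$$\sup_{\theta,\sigma}\Big\{\frac{R(\delta)}p-\rho^*(\lambda)\Big\}\ge c_n\,p^{-n/(n+4)}.$$

**Proof.** Let $G_0$ be the point mass at $0$. Let $G_1$ put mass $\varepsilon=AM^{-n-2}$ at $M$ and the rest at $0$, where the constant $A$ is chosen below. In this proof, the subscripts $0$, $1$ and $M$ on $f$, $m$ and $g$ refer to $G_0$, $G_1$ and the point mass at $M$. We have
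$$g_0(t)=-t,\qquad m_0(t)=\frac{n+1}{n+t^2},$$
and $f_0$ is the Student density. By (4),
$$\frac{f_M}{f_0}=C\int_0^\infty r^ne^{-(r-M)^2/2-Mr(1-\tanh y)}\,dr\le CM^n.$$
The ratio $m_Mf_M/f_0$ is the same integral with the extra factor $U=r^2/(n+t^2)$. For $t\in[M,2M]$ we have $1-\tanh y\le n/M^2$. Restricting the integral to $r\in[M,M+1]$ then gives $m_Mf_M/f_0\ge c_0M^n$.

Hence, if $A$ is large enough, for all large $p$ and $t\in[M,2M]$,
$$m_1(t)\ge\frac{c_0\varepsilon M^n}{1+C\varepsilon M^n}\ge\frac{2(n+1)}{M^2}.$$
On this interval Lemma 2.1 a) gives $g_1\ge-(n+1)/(tm_1)\ge-M/2$, so $g_1-g_0\ge M/2$. Since $m_1f_1\ge(1-\varepsilon)m_0f_0$,
$$\int\min(m_0f_0,m_1f_1)\,(g_1-g_0)^2\,dt\ge c_0M^{-n}.\tag{14}$$

On the other hand,
$$\mathrm{KL}(f_1\|f_0)\le\varepsilon^2\sup(f_M/f_0)\le CM^{-n-4}=C/p.$$
The Bretagnolle–Huber inequality $\int\min(u,v)\ge\frac12e^{-\mathrm{KL}(u\|v)}$ gives
$$\int\min\big(f_0^{\otimes(p-1)},f_1^{\otimes(p-1)}\big)\ge c_0.\tag{15}$$

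Draw $j$ uniformly from $\{0,1\}$, and then the $\lambda_i$ independently from $G_j$. The rule $g_j$ is equivariant, so $E_j\rho^*(\lambda)\le1-J(G_j)$. If $\gamma$ depends only on $T_1,\dots,T_p$, completing the square gives
$$E_j[R(\delta)-p\rho^*(\lambda)]\ge\sum_iE_j\big[m_j(T_i)(\gamma_i-g_j(T_i))^2\big].$$
Average over $j$ and use $(\gamma_i-g_0)^2+(\gamma_i-g_1)^2\ge(g_1-g_0)^2/2$. By (14) and (15), the result is at least $c_0pM^{-n}$.

For general estimators we use the Hunt–Stein device. Let the $\log\sigma_i$ be independent and uniform on $[-N,N]$. The largest average saving is
$$\sum_iE\,\frac{E[V_i\mid T,S]^2}{E[U_i\mid T,S]},\tag{16}$$
where $T$ and $S$ now denote the whole vectors.

We have $\log S_i=\log\sigma_i+\frac12\log(nU_i)$. As $N\to\infty$, the joint law of $S$ and $(j,\lambda,Z,U)$ is therefore within $o(1)$, in total variation, of a law under which they are independent. So $E[U_i\mid T,S]-E[U_i\mid T]\to0$ in $L^1$, and likewise for $V_i$.

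The ratios in (16) are bounded by $E[Z_i^2\mid T,S]$, and so are uniformly integrable. Thus (16) tends to the largest average saving among rules that depend on $T$ alone. The lower bound therefore holds for every estimator. $\square$

## 5. Limit of the ratio of the risks when $n$ may vary with $p$

We first need an approximation that is uniform in $n$.

**Lemma 5.1.** For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every $n$ there is a set $\mathcal G_\varepsilon$ of at most $\exp(C_\varepsilon\sqrt n)$ Lipschitz functions, vanishing for $|t|>C_\varepsilon\sqrt n$ and satisfying $|g|,|g'|\le C_\varepsilon$, such that
$$\max_{g\in\mathcal G_\varepsilon}\int s_\lambda(g)\,dG\ge J(G)-\varepsilon$$
for every probability measure $G$.

**Proof.** By (2) and Lemma 2.2, we can choose $B,\eta,K$, depending only on $\varepsilon$, so that $g=g_G1_H$ loses at most $\varepsilon/3$. This function is bounded by $A=\sqrt{B/\eta}$.

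Replacing $T$ by $T+x$ amounts to replacing $Z$ by $Z+x\sqrt U$. Writing $\ell(g(T))=F(Z,U)$, we have
$$\ell(g(T+x))=F(Z+x\sqrt U,U)+2xUg(T+x),$$
$$\frac d{dx}EF(Z+x\sqrt U,U)=E\big[Z\sqrt U\,F(Z+x\sqrt U,U)\big].$$
Hence $|s_\lambda(g(\cdot+x))-s_\lambda(g)|\le CA^2|x|$ for $|x|\le1$.

The functional $s_\lambda$ is concave. Averaging the translates over $0\le x\le x_0$ therefore loses at most $CA^2x_0$, which is below $\varepsilon/3$ for small $x_0$. The average has Lipschitz constant at most $2A/x_0$.

Finally, $s_\lambda$ is $CA$-Lipschitz for the supremum norm on functions bounded by $2A$. Interpolate linearly on a grid, with rounded values. A mesh and a rounding step that depend only on $\varepsilon$ lose at most $\varepsilon/3$, and produce at most $\exp(C_\varepsilon\sqrt n)$ functions. $\square$

**Theorem 5.2.** Let $n=n_p\ge1$ be any sequence. There are estimators $\delta$ such that
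$$\limsup_{p\to\infty}\ \sup_{\theta,\sigma}\Big\{\frac{R(\delta)}p-\rho^*(\lambda)\Big\}\le0\tag{17}$$
if and only if $n/p^2\to0$. In that case they can be chosen equivariant, with $R(\delta)<p$ everywhere for every $p\ge3$.

**Proof.** *Sufficiency.* Fix $\varepsilon>0$, and define $\Psi$, $\Lambda$, $\mathcal S$ and $\mathcal J$ as in Section 4. For $g\in\mathcal G_\varepsilon$, the function $\psi_g$ is bounded and $|\ell_i(g(T_i))|$ is at most a multiple of $Z_i^2+U_i$, with constants depending only on $\varepsilon$.

By Bernstein's inequality, for some $c_\varepsilon>0$, outside an event of probability $4\exp(C_\varepsilon\sqrt n-c_\varepsilon p)$ we have
$$|\Psi(g)-\mathcal S(g)|\le\varepsilon p,\qquad|\Lambda(g)-\mathcal S(g)|\le\varepsilon p\qquad(g\in\mathcal G_\varepsilon).$$
Since $\sqrt n=o(p)$, this probability is eventually below $p^{-80}$.

Let $\hat g$ maximize $\Psi$ on $\mathcal G_\varepsilon$, and put $\gamma_i=\hat g(T_i)1\{\Psi(\hat g)\ge2\varepsilon p\}$. Outside the exceptional event, $\Psi(\hat g)\ge\mathcal J-2\varepsilon p$, so the realized saving is at least $\max(0,\mathcal J-4\varepsilon p)$. For large $p$, the threshold can be passed only if at least three $T_i$ lie in the support of $\hat g$.

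Lemma 2.4 b) now gives, for all large $p$, an equivariant estimator that dominates $X$ and satisfies
$$R(\delta)/p\le1-J(G_\lambda)+5\varepsilon.$$
Let $\varepsilon$ decrease to zero slowly enough with $p$, and use $\delta^0$ for the first values of $p$. Theorem 3.1 gives (17).

*Necessity.* Suppose that $n\ge\kappa p^2$ along a subsequence, with $\kappa>0$. Take $\sigma_i=1$ and let the $\lambda_i$ be independent $N(0,n)$. Every estimator has an average ratio of risks at least $n/(n+1)$, which is the Bayes value.

For given $\lambda$, consider the equivariant rule defined by
$$g(t)=\beta\sum_jk(t-\lambda_j),\qquad k(z)=-ze^{-z^2/2},\qquad\beta>0.$$
Its average saving per coordinate is $-2Eg'(T_1)-E[U_1g(T_1)^2]$.

As $n\to\infty$, $T_1-\lambda_1$ converges in law to $Z+Z'Z''/\sqrt2$, where the three variables are independent and standard normal. This limit is a scale mixture of centred normal laws. The mean of $-k'$ under $N(0,v)$ is $(1+v)^{-3/2}$. Hence $-Ek'(T_1-\lambda_1)\ge c_0$ for large $n$.

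For $j\ne1$, uniformly in $t$,
$$|Ek'(t-\lambda_j)|\le C/n,\qquad E|k(t-\lambda_j)|+Ek(t-\lambda_j)^2\le C/\sqrt n.$$
The average saving per coordinate is therefore at least
$$2\beta(c_0-Cp/n)-C\beta^2(1+p/\sqrt n)^2.$$
For small fixed $\beta$, this stays above a positive constant along the subsequence. So $E\rho^*(\lambda)$ stays bounded away from $1$, while $n/(n+1)\to1$. Thus (17) fails. $\square$

**Corollary 5.3.** Let $\delta$ be the estimator of Theorem 4.1, with $n$ fixed, or the equivariant estimator of Theorem 5.2, with $n=o(p^2)$.

a) If $p^{-1}\sum\theta_i^2/\sigma_i^2\to c$, then $\limsup R(\delta)/p\le c/(1+c)$.

b) If $n$ is fixed and $G_\lambda$ converges vaguely to a measure $G$, possibly of mass less than one, then
$$\lim_{p\to\infty}\frac{R(\delta)}{R(X)}=\lim_{p\to\infty}\rho^*(\lambda)=1-J(G).$$

**Proof.** a) Put $c_p=p^{-1}\sum\lambda_i^2$. The estimator $c_pX/(1+c_p)$ is equivariant and has ratio $c_p/(1+c_p)$ at $\lambda$. This bounds $\rho^*(\lambda)$ from above.

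b) For $g\in\mathcal G_\varepsilon$, the function $\lambda\mapsto s_\lambda(g)$ is continuous and vanishes at infinity. By Lemma 5.1 and homogeneity, $J$ is a uniform limit of vaguely continuous functions on the measures of mass at most one. Hence $J(G_\lambda)\to J(G)$. Theorem 3.1, together with Theorem 4.1 or 5.2, gives the result. $\square$

**Remark 5.4.** Two cases of b) are immediate, for every $n\ge1$.

If $G=N(0,c)$, the linear rule is Bayes, and the limit is exactly $c/(1+c)$. So a) cannot be improved in terms of $c$ alone. The term $2/(n+2)$ of [1] does not appear here; in that model, a single variance estimate affects all the coordinates at once.

If a fraction $\varepsilon$ of the $|\lambda_i|$ tend to infinity and the others are zero, then $G$ has mass $1-\varepsilon$ at the origin. The limit of the ratio is $\varepsilon$, although $c=\infty$.

## Conclusion

For normal means with separate unknown variances, under the standardized quadratic loss, one estimator can be asymptotically as good as every equivariant estimator, uniformly on the whole parameter space. This is possible exactly when $n=o(p^2)$, and it is compatible with domination of $X$ in every dimension $p\ge3$. For fixed $n$, the optimal exponent of the excess ratio is $n/(n+4)$. It equals $1/5$ with two observations per population and $1/2$ with five.

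The constructions are meant to establish these bounds: the constants and $p_0(n)$ are very large, and we do not claim that the estimators are admissible. The benchmark also excludes rules that pool the $S_i$ by using a common unit. It remains open whether the logarithmic factor in Theorem 4.1 can be removed.
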